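# Minimum Kolmogorov Complexity Density Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The minimum description-length principle selects the density that gives the shortest two-stage description of the data. Known bounds on the error of this estimate inflate the length of the first stage, or impose a condition on the code to the same effect, and for general codes some such condition is needed. It is shown that none is needed when the first stage is measured by Kolmogorov complexity and the error is averaged over sample sizes. For every universal computer, the estimator is consistent in this sense throughout the information closure of the computable densities. At every density, computable or not, its average squared Hellinger error up to sample size $N$ is bounded in probability by the index of resolvability times a power of $\log N$. More generally, it is bounded in the same way by the relative entropy risk of any computable estimator. The averaging cannot be removed from the risk bound.**

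*Index Terms*—**Kolmogorov complexity, minimum description length, density estimation, index of resolvability, redundancy, consistency, rates of convergence.**

## I. Introduction

The proposal that the best explanation of data is the one that describes them most briefly goes back to Kolmogorov [2], Wallace and Boulton [3], and Rissanen [4]. Barron and Cover [1] turned it into a theory of density estimation. Let $X_1,X_2,\ldots$ be independent with density $p$, and let codelengths $L(q)$ satisfy Kraft's inequality on a countable list of densities. Their estimator $\hat p_n$ minimizes

$$L(q)+\log\frac1{q(X^n)},\qquad q(X^n)=\prod_{k=1}^n q(X_k). \tag{1.1}$$

They bound its squared Hellinger error $d^2(p,\hat p_n)=\int(\sqrt p-\sqrt{\hat p_n})^2$ by a multiple of the index of resolvability

$$R_n(p)=\inf_q\Big(\frac{L(q)}n+D(p\|q)\Big), \tag{1.2}$$

under the condition

$$\sum_q2^{-\alpha L(q)}<\infty\quad\text{for some }\alpha<1. \tag{1.3}$$

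The codelength that motivates their work is the Kolmogorov complexity $L^*(q)$, and it violates (1.3) for every $\alpha<1$. To obtain rates they multiply the codelength by a factor greater than one, or restrict the search by means of a criterion so modified. Whether the shortest description itself gives a good estimate is left open.

Later risk bounds retain such a factor or add terms that play its role; see Li [5], Zhang [6], Grünwald [7], Barron *et al.* [8], and Brinda and Klusowski [9]. Kraft's inequality alone gives weak convergence [1], but Hellinger convergence can be arbitrarily slow [6]. When the true law is on the list, Poland and Hutter [10] bound the cumulative error by a multiple of $2^{L(p)}$. Milovanov [11] and Li *et al.* [12] study criteria based on Kolmogorov complexity, also with the true law on the list. Vereshchagin and Vitányi [13] show that data are nearly typical of a model that minimizes the two-stage length, which does not bound the distance from that model to the source.

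The main result here is that the unmodified criterion with $L=L^*$ attains the resolvability rate on the average. For every density $p$,

$$\frac1N\sum_{n=1}^N d^2(p,\hat p_n)=O\Big(\Big(R_N(p)+\frac{\log N}N\Big)\log^5N\Big)\quad\text{in probability.} \tag{1.4}$$

The resolvability may be replaced by the average relative entropy risk at $p$ of any computable estimator, plus the length of its program divided by $N$ (Theorem 2). The average error tends to zero whenever $R_N(p)$ does, however slowly (Theorem 1). One consequence makes no reference to computability: every code can be enlarged, at the cost of a fixed number of bits, to one for which (1.1) has these properties (Corollary 2).

On a countable sample space, $L^*$ is the complexity used in [1]. On a continuum, a program is required here to approximate the density in $L^1$, whereas [1] asks only that it compute probabilities of sets.

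Section II gives an example and Section III the definitions. Section IV establishes the property of Kolmogorov complexity that replaces (1.3). The results are stated in Section V and proved in Section VI.

## II. An Informal Example

Let $p$ be uniform on $[0,1]$. Let $A_j$ be the set of points whose $j$th binary digit is zero, and let $q_j$ be uniform on $A_j$. Consider the code with

$$L(q_j)=\log j+2\log\log(j+1)+c,\qquad L(p)=3\log N.$$

With probability at least $1-e^{-4}$, some $A_j$ with $j\le2^{n+2}$ contains the first $n$ observations. The total length (1.1) for that $q_j$ is at most $2\log(n+3)+c+2$. If $N$ is large, this is less than $L(p)$ for all $n\le N$. At each such $n$ the estimate is therefore likely to be at $L^1$ distance one from $p$, although $R_N(p)\le(3\log N)/N$. Examples of this kind are known [6], [14]. They show that averaging does not rescue a general code.

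A universal computer describes the $q_j$ just as briefly, along with every other computable family of impostors. But an impostor leads only for a short time, so misleading the estimator at many sample sizes requires a steady supply of new ones. Kraft's inequality limits that supply. A program can search for the densities that are often beaten by newcomers and give them shorter descriptions, and the total cost of doing so is bounded in terms of the supply. A universal computer already runs this program. The proofs make this accounting precise.

## III. Some Preliminaries

The sample space $\mathsf X$ is either the positive integers with counting measure or Euclidean space with Lebesgue measure. Logarithms are base 2, and $P$ and $E$ refer to sampling from $p$. The letter $c$ denotes positive constants that may change from line to line.

A function on $\mathsf X^n$ is *elementary* if it is a finite rational combination of indicators of points in the discrete case, or of dyadic cubes in the continuous case. Elementary densities are dense in $L^1$ among all densities.

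Fix a universal prefix computer $U$. Each halting program $i$ outputs an algorithm. It has length $\ell(i)$ and weight $w_i=2^{-\ell(i)}$, so $\sum_iw_i\le1$. The program *describes* a density $q$ if, on each input $k\ge1$, its algorithm returns an elementary density within $2^{-k}$ of $q$ in $L^1$. Let $\Gamma^*$ be the set of densities so described, and let $L^*(q)$ be the least length of a description. From now on $R_n(p)$ refers to $L^*$. The information closure $\bar\Gamma^*$ consists of the densities $p$ with $\inf_{q\in\Gamma^*}D(p\|q)=0$.

We use the coding theorem [15] in the following form. Suppose an algorithm lists elementary densities together with computable weights whose sum is finite. Then there is a $c>0$ such that $2^{-L^*(r)}\ge cw$ whenever $r$ is listed with weight $w$.

*Definition:* Fix $b\ge0$. The estimator $\hat p_n$ is any measurable choice from $\Gamma^*$ that comes within $b$ bits of minimizing (1.1) with $L=L^*$. Thus

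$$V_n:=2^{-L^*(\hat p_n)}\hat p_n(X^n)\ \ge\ 2^{-b}\,2^{-L^*(q)}q(X^n)\quad\text{for all }q\in\Gamma^*. \tag{3.1}$$

Exact minimizers exist almost surely [1, Proposition 1]. The allowance $b$ covers conventions that change $L^*$ by a bounded amount.

A *computable code* $m$ is a consistent sequence of joint densities $m(x^n)$, not necessarily products, which a program approximates within $2^{-k}$ in $L^1$ by elementary densities on input $(n,k)$. Let $L^*(m)$ be the least length of such a program. The redundancy of $m$ is

$$D_N(p,m)=E\log\frac{p(X^N)}{m(X^N)}=\sum_{n=0}^{N-1}E\,D\big(p\,\|\,m(\cdot\mid X^n)\big). \tag{3.2}$$

This is also the cumulative relative entropy risk of the estimators $m(\cdot\mid X^n)$, which we call *computable estimators*.

Put $\xi(x^n)=\sum_m2^{-L^*(m)}m(x^n)$. The ratio $\xi(X^n)/p(X^n)$ is a positive supermartingale with initial value at most one. Since product densities are codes,

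$$2^{-L^*(q)}q(x^n)\le c\,\xi(x^n)\quad\text{for all }q\in\Gamma^*. \tag{3.3}$$

*Definition:* A sequence of functions $F_n$ on $\mathsf X^n$ is *enumerable* if an algorithm lists pairs $(n,f)$, with $f\ge0$ elementary, such that $F_n$ is the sum of the functions listed with index $n$. Its *mass* is $\sum_n\int F_n$.

There is an enumerable $\bar\xi$ with

$$\xi(x^n)\le\bar\xi(x^n)\ \text{ a.e.},\qquad\int\bar\xi(x^n)\le3\ \text{ for each }n. \tag{3.4}$$

To obtain it, let $m_{n,k}$ be the outputs of the algorithm of program $i$. List $w_im_{n,1}$. Then list $w_i|m_{n,k+1}-m_{n,k}|$ for $k=1,2,\ldots$. At each step require that the outputs be elementary densities and that $\|m_{n,k+1}-m_{n,k}\|_1\le2^{1-k}$, and stop if this fails.

## IV. A Saturation Property of Kolmogorov Complexity

The ratio $V_n/p(X^n)$ measures how well the two-stage description compresses the data. At any one level of this ratio, an enumerable sequence of finite mass can rival $V_n$ only a bounded number of times on the average.

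*Proposition 1:* Let $F$ be enumerable with finite mass. There is a constant $c$, depending only on $F$, $U$, and $b$, such that for every density $p$, every $u>0$, and every $t\ge2$,

$$\sum_{n=1}^\infty P\{V_n\le u\,p(X^n)\le t\,F_n(X^n)\}\le c\,t\log^{3/2}t. \tag{4.1}$$

*Proof:* Let $\mu$ bound the mass. For each integer $l\ge1$, run the following procedure. It examines pairs $(r,w)$, with $r$ an elementary density and $w$ a positive rational, in an order that repeats each pair infinitely often.

At stage $\sigma$, let $F^\sigma$ be the part of $F$ listed within $\sigma$ steps. Let $G_n^\sigma(x^n)$ be the maximum of $wr(x^n)$ over the pairs accepted so far, or zero if there are none. Accept the current pair if

$$\sum_n\int\big[\min\{F_n^\sigma,\,wr(x^n)\}-G_n^\sigma\big]^+\ \ge\ 2^lw. \tag{4.2}$$

This test is a finite computation with rationals.

The left side of (4.2) is the amount by which acceptance increases $\sum_n\int\min\{F^\sigma_n,G^\sigma_n\}$. That quantity never decreases and never exceeds $\mu$. Hence the accepted weights sum to at most $\mu2^{-l}$. Multiply them by $2^ll^{-3/2}$, combine the lists for all $l$, and apply the coding theorem. With $G_n=\lim_\sigma G_n^\sigma$, inequality (3.1) gives

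$$V_n\ge c_0\,2^ll^{-3/2}\,G_n(X^n), \tag{4.3}$$

where $c_0>0$ does not depend on $l$.

We next claim that for every density $p$ and every $w>0$,

$$\sum_n\int\big[\min\{F_n,\,wp(x^n)\}-G_n\big]^+\le2^lw. \tag{4.4}$$

If $(p,w)$ is an accepted pair, the integrand vanishes. If it is a pair that is always rejected, apply Fatou's lemma along the stages at which it is examined. In general, take elementary densities converging to $p$ almost everywhere and rationals converging to $w$, and apply Fatou's lemma again.

Where $2G_n\le wp(x^n)\le F_n$, the integrand in (4.4) is at least $wp(x^n)/2$. Therefore

$$\sum_nP\{2G_n\le wp(X^n)\le F_n\}\le2^{l+1}. \tag{4.5}$$

Take $w=u/t$ and the least $l$ with $c_02^ll^{-3/2}\ge2t$. By (4.3), each event in (4.1) is contained in the corresponding event in (4.5). Finally, $2^l\le ct\log^{3/2}t$. □

*Remark:* The greedy enumeration is related to the covering arguments of algorithmic statistics [13]. Inequality (4.4) is an analog, for maxima, of the inequality satisfied by Li's projection onto mixtures [5]. Its value here is that it holds for every $p$, with no dependence on the complexity of $p$.

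## V. The Convergence Results

The results hold for every $U$ and $b$. The constants in Theorems 2 and 3 and Corollary 1 depend only on $U$, $b$, and $\mathsf X$.

*Theorem 1 (Consistency on the average):* If $p\in\bar\Gamma^*$, then

$$\lim_{N\to\infty}\frac1N\sum_{n=1}^NE\int|p-\hat p_n|=0. \tag{5.1}$$

Equivalently, the $L^1$ risk tends to zero along a set of sample sizes of density one.

*Theorem 2 (Error bounded by the redundancy of any computable code):* For every density $p$, every computable code $m$, every $N\ge2$, and every $t\ge1$,

$$P\Big\{\sum_{n=1}^Nd^2(p,\hat p_n)>t\,\big(L^*(m)+D_N(p,m)+\log N\big)\log^5N\Big\}\le\frac c{\sqrt t}. \tag{5.2}$$

The code $m$ may be chosen with knowledge of $p$ and $N$. By (3.2), the theorem compares $\hat p_n$ with every computable estimator at each individual density.

*Corollary 1 (Rates bounded by the index of resolvability):* The bound (1.4) holds uniformly in $p$. For each $p$ it holds almost surely with $\log^8N$ in place of $\log^5N$. Moreover, for $N\ge2$,

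$$\frac1N\sum_{n=1}^NE\,d^2(p,\hat p_n)\le c\,\inf_{q\in\Gamma^*}\Big(\frac{L^*(q)+\log N}N+\log\int\frac{p^2}q\Big)\log^5N. \tag{5.3}$$

*Remarks:* The resolvability calculations of [1, Section VI] can now be applied to the unmodified criterion. In a smooth computable parametric family, the average error is of order $(\log^6N)/N$ in probability, whether or not the parameter is computable. If $\log p$ has $r$ square-integrable derivatives on $[0,1]$, then $R_N(p)=O(((\log N)/N)^{2r/(2r+1)})$. The estimator thus attains the rate $N^{-2r/(2r+1)}$, up to logarithms, for all $r$ at once.

The left side of (5.3) is the risk of a randomized estimator that uses at most $N$ observations. Minimax lower bounds [17] apply to it, so this power of $N$ cannot be improved.

*Corollary 2 (Completion of an arbitrary code):* Let $L$ satisfy Kraft's inequality on any countable list $\Gamma$ of densities. There is a countable $\Gamma'\supset\Gamma$ with lengths $L'$ satisfying Kraft's inequality and $L'\le L+c$ on $\Gamma$, with the following properties. The minimizer of (1.1) for $L'$ satisfies (5.1) on the information closure of $\Gamma$. It also satisfies Corollary 1 with $(\Gamma,L)$ in place of $(\Gamma^*,L^*)$. The constants do not depend on $\Gamma$ or $L$.

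*Theorem 3 (The need for averaging):* Let $\mathsf X$ be the real line and let $p$ be uniform on $[0,1]$. For all large $n$ that are powers of two,

$$P\Big\{\int|p-\hat p_n|>\frac18\Big\}\ge\frac c{\log^2n}. \tag{5.4}$$

For this $p$ the right side of (5.3) is of order $(\log^6N)/N$. No bound of that form can therefore hold at each sample size.

## VI. Proofs

We first associate with every program a sequence of functions that can be computed exactly.

Run the algorithm of program $i$ on inputs $k=1,2,\ldots$ in turn. Retain its outputs $q_{i,k}$ as long as they are elementary densities with $\|q_{i,k}-q_{i,k'}\|_1\le2^{-k}+2^{-k'}$ for all $k'<k$. If infinitely many are retained, call $i$ *total* and let $q_i$ be the density it describes. Otherwise let $q_i$ be the last output retained, if any. In either case $\|q_{i,k}-q_i\|_1\le2^{1-k}$.

Put $k(i,n)=\ell(i)+5n+1$. Let $\mathcal L_n$ be the list of programs for which output $k(i,n)$ is retained, in the order in which a fixed simulation finds them. As sets, these lists decrease with $n$. The *score* of $i\in\mathcal L_n$ is

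$$s_i(x^n)=w_i\,q_{i,k(i,n)}(x^n).$$

Its error $e_i(x^n)=|s_i(x^n)-w_iq_i(x^n)|$ satisfies

$$\int e_i(x^n)\le w_i\,n\,2^{1-k(i,n)}\le w_i^2\,16^{-n}. \tag{6.1}$$

Call $i$ *faithful at* $n$ if $e_i(X^\tau)\le\frac12w_iq_i(X^\tau)$ for all $1\le\tau\le n$. The *winner* at $n$ is the first shortest description of $\hat p_n$. It is total, and it satisfies $w_iq_i(X^n)=V_n$.

Given $x^n$, divide the programs of positive score into *bands* according to the value of $\lfloor\log s_i(x^n)\rfloor$. Each proof below *marks* certain early members of each band. Whether $i$ is marked will be computable from the outputs of $i$ and of its predecessors in $\mathcal L_n$. Let $\tau_i$ be the first sample size at which $i$ is marked, or infinity if there is none. This is a stopping time.

For computable and summable $\kappa:\{0,1,\ldots\}\to[0,1]$, define

$$H_n(x^n)=\sum_{i\in\mathcal L_n:\ \tau_i\le n}\kappa(n-\tau_i)\,s_i(x^n). \tag{6.2}$$

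This sequence is enumerable. Indeed, once $i$ has appeared in $\mathcal L_1,\ldots,\mathcal L_n$, its finitely many predecessors are known, and each $s_i(x^n)1\{\tau_i=\tau\}$ with $\tau\le n$ is a known elementary function.

Under sampling from $q_i$, the sum $\sum_{n\ge\tau_i}\kappa(n-\tau_i)$ is at most $\sum_s\kappa(s)$. Together with (6.1), this gives

$$\sum_n\int H_n\le\sum_s\kappa(s)+1<\infty. \tag{6.3}$$

This is the limit on the supply of newcomers described in Section II.

Write $Z_i(n)=w_iq_i(X^n)/p(X^n)$ and $d_i^2=d^2(p,q_i)\le2$. Since $\int\sqrt{pq_i}=1-d_i^2/2\le2^{-d_i^2/2}$, we have for $\tau\le n$

$$E\Big[\sqrt{Z_i(n)}\;2^{(n-\tau)d_i^2/2}\,\Big|\,X^\tau\Big]\le\sqrt{Z_i(\tau)}. \tag{6.4}$$

Sums of such square roots are used in [1] and by Walker [16]. Over all programs the sum diverges. The next two lemmas identify sets of programs over which it is small.

*Lemma 1:* For $z>0$, the probability that some $i\in\mathcal L_n$ is not faithful at $n$ and satisfies

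$$\max\{s_i(X^n),\,w_iq_i(X^n)\}\,2^{nd_i^2}\ge z^2p(X^n)$$

is at most $2/z$.

*Proof:* By (6.1), $E\sqrt{e_i(X^\tau)/p(X^\tau)}\le w_i4^{-\tau}$. If the inequality defining faithfulness fails at $\tau$, then $Z_i(\tau)\le2e_i(X^\tau)/p(X^\tau)$. By (6.4), the expectation of $\sqrt{Z_i(n)}\,2^{nd_i^2/2}$ on that event is at most $\sqrt2\,w_i2^{-\tau}$. The sum over $i$ and $\tau$ is at most $\sqrt2$.

Replacing $w_iq_i(X^n)$ by the maximum adds at most $2^n\sqrt{e_i(X^n)/p(X^n)}$ for each $i$. These additions have total expectation at most $1/2$. Markov's inequality completes the proof. □

*Lemma 2:* Fix $\tau\le n$. Let a set $\mathcal M\subset\mathcal L_\tau$ and a number $Y$ be determined by $X^\tau$. Suppose that, at time $\tau$, the members of $\mathcal M$ are faithful, their scores lie in $(0,Y]$, and no band contains more than $K$ of them. Then for $z>0$, the probability that some $i\in\mathcal M$ satisfies

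$$Z_i(n)\,2^{(n-\tau)d_i^2}\ge z^2\,Y/p(X^\tau)$$

is at most $7K/z$.

*Proof:* Faithfulness gives $w_iq_i(X^\tau)\le2s_i(X^\tau)$. Summing a geometric series over the bands,

$$\sum_{i\in\mathcal M}\sqrt{Z_i(\tau)}\le\frac{2K}{1-2^{-1/2}}\sqrt{\frac Y{p(X^\tau)}}\le7K\sqrt{\frac Y{p(X^\tau)}}.$$

Now use (6.4) and Markov's inequality, conditionally on $X^\tau$. □

*Proof of Theorem 1:* Fix a rational $\epsilon>0$ and an elementary density $r$ with $\|p-r\|_1\le\epsilon$. Call $i\in\mathcal L_n$ *remote* if

$$2^{1-k(i,n)}\le\epsilon\quad\text{and}\quad\|q_{i,k(i,n)}-r\|_1>3\epsilon.$$

A remote program has $\|q_i-p\|_1>\epsilon$, and hence $d_i^2\ge\gamma:=\epsilon^2/4$. For large $n$, the winner is remote whenever $\|\hat p_n-p\|_1>5\epsilon$. It suffices to show that the average probability of a remote winner tends to zero.

Mark the first remote program in each band. Fix an integer $T\ge1$, and define $H$ by (6.2) with $\kappa(s)=1\{s<T\}$. Put

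$$F_n(x^n)=H_n(x^n)+\sum_{s=1}^{n-1}s^{-2}H_{n-s}(x^{n-s})\,\bar\xi(x_{n-s+1},\ldots,x_n). \tag{6.5}$$

By (3.4) and (6.3), $F$ is enumerable with finite mass. We exclude three events in turn.

First consider the event $V_n\le4F_n$. Given $\eta>0$, choose $q\in\Gamma^*$ with $D(p\|q)<\eta$. With probability tending to one,

$$2^{-\eta N}\le V_n/p(X^n)\le N\quad\text{for all }n\le N. \tag{6.6}$$

The lower bound follows from (3.1) and the strong law of large numbers. The upper bound follows from (3.3) and the maximal inequality for supermartingales.

If (6.6) holds and $V_n\le4F_n$, the least power of two $u\ge V_n/p(X^n)$ satisfies $V_n\le up(X^n)\le8F_n$. There are at most $\eta N+\log N+2$ possible values of $u$. Apply Proposition 1 to each. Its constant does not depend on $\eta$, and $\eta$ is arbitrary, so

$$\frac1N\sum_{n=1}^NP\{V_n\le4F_n\}\to0. \tag{6.7}$$

Second, consider the event that some remote program is not faithful at $n$ and has $\max\{s_i(X^n),w_iq_i(X^n)\}\ge V_n/4$. By Lemma 1 its probability is at most

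$$P\{V_n<2^{-\gamma n/2}p(X^n)\}+4\cdot2^{-\gamma n/4},$$

which tends to zero by (6.6).

Third, consider the event that for some $s$ with $T\le s<n$,

$$s^{-2}\,\xi(X_{n-s+1},\ldots,X_n)<2^{-\gamma s/2}\,p(X_{n-s+1},\ldots,X_n). \tag{6.8}$$

Choose $q\in\Gamma^*$ with $D(p\|q)<\gamma/4$. Use (3.3) and apply the strong law to the observations in reverse order. The probability of this event is then at most a number $\beta_T$, independent of $n$, which tends to zero as $T\to\infty$.

Suppose none of the three events occurs and the winner is remote. The winner is then faithful, so its score is at least $V_n/2$. The first remote program $j$ in its band is marked, and

$$s_j(X^n)>V_n/4>F_n.$$

Hence $j$ is faithful too. Since $s_j(X^n)>H_n$, its first mark came at a time $\tau=n-s$ with $s\ge T$. By (6.5) and the failure of (6.8),

$$Z_j(n)\ge\frac23\,\frac{F_n}{p(X^n)}\ge\frac23\,2^{-\gamma s/2}\,\frac{H_\tau}{p(X^\tau)}.$$

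For each fixed $s$, apply Lemma 2 to the programs that are first marked at $\tau$ and faithful at $\tau$, with $K=1$, $Y=H_\tau$, and $z^2=\frac232^{\gamma s/2}$. Since $d_j^2\ge\gamma$, such a $j$ exists with probability at most $9\cdot2^{-\gamma s/4}$. Consequently,

$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^NP\{\text{the winner at }n\text{ is remote}\}\le\beta_T+9\sum_{s\ge T}2^{-\gamma s/4}.$$

The left side does not depend on $T$. Letting $T\to\infty$ proves the theorem. □

*Proof of Theorem 2:* At sample size $n$, mark the first $4n^2$ programs of each band. Define $H$ by (6.2) with

$$\kappa(s)=\frac1{(s+1)\log^{3/2}(s+2)}.$$

Put

$$S_n=\sum_{i\in\mathcal L_n}s_i(x^n),\qquad F_n=H_n+\frac{S_n+\bar\xi(x^n)}{n^2}. \tag{6.9}$$

The sequence $F$ is enumerable, has finite mass, and does not depend on $p$, $m$, or $N$. Write

$$\lambda_n=\log\frac{p(X^n)}{\xi(X^n)},\qquad\Lambda_n=\max_{0\le k\le n}\lambda_k.$$

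We shall prove that for every $J\ge0$,

$$E\Big[1\{\Lambda_N\le J\}\sum_{n=1}^Nd^2(p,\hat p_n)\Big]\le c\,(J+\log N)\log^5N. \tag{6.10}$$

By (3.3), a total program that is faithful at $\tau$ has score at most $c_1\xi(X^\tau)$, for a constant $c_1$. Let $\Omega$ be the event that the following statements hold.

a) For $0\le\tau\le n\le N$, we have $\lambda_n\ge\lambda_\tau-3\log N$.

b) For $1\le n\le N$, every $i\in\mathcal L_n$ that is not faithful at $n$ has $Z_i(n)2^{nd_i^2}\le N^6$.

c) For $1\le\tau\le n\le N$, every total program that is marked and faithful at $\tau$ has

$$Z_i(n)\,2^{(n-\tau)d_i^2}\le c_1N^{10}\,2^{-\lambda_\tau}.$$

For fixed indices, each statement fails with probability at most $c/N^3$. This follows from the supermartingale property for a), from Lemma 1 for b), and from Lemma 2 with $K=4N^2$ and $z=N^5$ for c). Hence $P(\Omega^c)\le c/N$, and $\Omega^c$ contributes at most a constant to (6.10). Let $A=\Omega\cap\{\Lambda_N\le J\}$.

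We first bound the sum of $y_n=\min\{1,F_n/V_n\}$. On $A$, (6.9), (3.3), and a) give

$$F_n\ge2^{-J}N^{-2}p(X^n),\qquad V_n\le cN^3p(X^n).$$

Suppose $V_n\le vF_n$, where $v\ge1$. Let $u$ be the least power of two that is at least $\max\{V_n/p(X^n),\,2^{-J}N^{-2}\}$. Then $V_n\le up(X^n)\le2vF_n$, and $u$ takes at most $c(J+\log N)$ values. By Proposition 1,

$$\sum_{n=1}^NP(A\cap\{V_n\le vF_n\})\le c\,(J+\log N)\,v\log^{3/2}(2v).$$

Also $y_n\le1/N+\sum_v(2/v)1\{V_n\le vF_n\}$, where $v$ runs over the powers of two in $[1,2N]$. Therefore

$$E\Big[1_A\sum_{n=1}^Ny_n\Big]\le c\,(J+\log N)\log^{5/2}N. \tag{6.11}$$

We now bound, on $A$, the error of the winner $i$ at time $n$. If $V_n\le F_n$, then $d_i^2\le2=2y_n$. Suppose instead that $V_n>F_n$. Then

$$Z_i(n)\ge N^{-2}\,2^{-\lambda_n}. \tag{6.12}$$

If $i$ is not faithful at $n$, statement b) gives $d_i^2\le(J+8\log N)/n$.

If $i$ is faithful, its score is at least $V_n/2>S_n/(2n^2)$. Every member of its band then has score greater than $S_n/(4n^2)$, so the band has fewer than $4n^2$ members. Thus $i$ is marked, and $\tau=\tau_i\le n$. Statement a) gives $\lambda_\tau\ge\Lambda_\tau-3\log N$. Combining this with c), (6.12), and $d_i^2\le2$,

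$$(n-\tau+1)\,d_i^2\le c\log N+\Lambda_n-\Lambda_\tau. \tag{6.13}$$

The contribution of $i$ to $H_n$ shows that $y_n\ge\kappa(n-\tau)/2$. Hence

$$\frac1{n-\tau+1}\le c\,y_n\log^{3/2}N. \tag{6.14}$$

Divide (6.13) by $n-\tau+1$ and use (6.14). In all three cases we obtain

$$d^2(p,\hat p_n)\le c\,y_n\log^{5/2}N+\frac{J+8\log N}n+\sum_{k=1}^n\frac{\Lambda_k-\Lambda_{k-1}}{n-k+1}. \tag{6.15}$$

Since $\Lambda_0\ge0$, the last term sums over $n\le N$ to at most $J(1+\ln N)$. Summing (6.15) and using (6.11) proves (6.10).

It remains to control $\Lambda_N$. We may assume that $D_N(p,m)$ is finite. The sequence $\log(p(X^n)/m(X^n))$, $n\le N$, is then a submartingale. Its negative part has expectation at most $(\log e)/e<1$. Also,

$$\lambda_n\le L^*(m)+\log\frac{p(X^n)}{m(X^n)}.$$

With $J=\sqrt t\,(L^*(m)+D_N(p,m)+\log N)$, Doob's inequality gives $P\{\Lambda_N>J\}\le1/\sqrt t$. Markov's inequality applied to (6.10) now yields (5.2). □

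*Proof of Corollary 1:* For the product code $m(x^n)=q(x^n)$, we have $L^*(m)\le L^*(q)+c$ and $D_N(p,m)=ND(p\|q)$. This gives (1.4).

For the almost sure bound, take $N=2^k$ and $t=k^3$ in (5.2) and apply the Borel–Cantelli lemma. Intermediate values of $N$ are covered because $R_N(p)$ is nonincreasing.

For (5.3), let $\rho=\int p^2/q$ be finite. The ratio $p(X^n)/q(X^n)$ is a submartingale with mean $\rho^n$. Hence $\Lambda_N$ exceeds $J=L^*(q)+c+N\log\rho+\log N$ with probability at most $1/N$. Use (6.10), and bound the cumulative error by $2N$ on the exceptional event. □

*Proof of Corollary 2:* Give a universal prefix computer an oracle that supplies the integers $\lceil L(q)\rceil$ and elementary approximations to each $q\in\Gamma$. Let $\Gamma'$ and $L'$ be the resulting list and complexity. The coding theorem, applied to the indices of the members of $\Gamma$, gives $L'\le L+c$. Every algorithm in the preceding proofs can be run with this oracle. The constants in the coding theorem depend on those algorithms but not on the oracle. □

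*Proof of Theorem 3:* Use the sets $A_j$ and densities $q_j$ of Section II. Let $n=2^k$ and $t=\lceil2\log k\rceil+a$, where $a\ge5$ is an integer. Let $B$ be the event that some $A_j$ with $j\le2^{n-t}$ contains the sample. For large $k$, $P(B)\ge2^{-t-1}$.

Apply the coding theorem with weights $2^{t-n}k^{-2}a^{-2}$ on these $q_j$, over all $k$ and $a$. It shows that $V_n\ge c\,2^a/a^2$ on $B$. Fix $a$ so that $V_n>2^{11}$ on $B$.

Let $B'$ be the part of $B$ on which $\|\hat p_n-p\|_1\le1/8$, and suppose that $P(B')\ge2^{-t-2}$. Draw $n+1$ observations. For $l\le2^{t-5}$, which is at most $n$ when $k$ is large, let $C_l$ be the event that

- the sample with $X_l$ omitted lies in $B'$;
- $X_l$ lies outside the first $A_j$ containing that sample;
- the estimate from that sample is at least $1/2$ at $X_l$.

Given the first requirement, the second has probability $1/2$ and the third fails with probability at most $1/4$. Thus $P(C_l)\ge2^{-t-4}$. For $l\ne l'$, the event $C_l\cap C_{l'}$ prescribes two different digits in all $n+1$ observations, so its probability is at most $(2^{n-t}2^{-n-1})^2$. Bonferroni's inequality gives

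$$P\Big(\bigcup_lC_l\Big)\ge2^{-9}-2^{-13}>2^{-10}.$$

On each $C_l$, however, $\sum_q2^{-L^*(q)}q(X^{n+1})>2^{10}$. This sum has expectation at most one, which contradicts Markov's inequality. Hence $P(B\setminus B')\ge2^{-t-2}\ge c/k^2$. □

## VII. Remarks on the Scope of the Results

The power of the logarithm in Theorem 2 has not been optimized. Unlike [1, Theorem 4], the results give no bound on the complexity of the selected density.

Approximation in $L^1$ enters through (6.1). A program that computes only the probabilities of intervals can postpone the fine structure of its density indefinitely, and the enumeration in (6.2) then breaks down. The corresponding question for that form of complexity on a continuum remains open. On a countable space the two forms agree up to an additive constant, since probabilities that sum to one can be computed pointwise exactly when they can be approximated in $L^1$.

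## VIII. Conclusion

For an arbitrary code, the shortest two-stage description can compress well and estimate badly at nearly every sample size. For Kolmogorov complexity this can happen only at a small fraction of sample sizes. On the average, the unmodified criterion is consistent wherever the resolvability tends to zero. Up to logarithmic factors, its error at each density is no greater than the relative entropy risk of any computable estimator, allowing for the length of that estimator's program.
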